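# Adversarial 0-1 Knapsack with Discrete Resources is $\Sigma_2^P$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sequential contest in which a leader spreads a budget over a set of items as weights, and a follower then packs the most valuable knapsack it can afford. Thakoor, Kannan and Prasanna showed that the all-or-nothing version of this game is NP-hard and that, with integer weights, its decision version lies in $\Sigma_2^P$.

We close the gap between these bounds. For the 0-1 game with integer weights, we prove that the decision problem is (1) $\Sigma_2^P$-complete when the input is in binary, even if all value-proportional weights are multiples of $1/2$, and (2) NP-complete when the values, a budget, or all numbers are in unary. It follows that (3) neither player's optimal payoff admits a fully polynomial-time approximation scheme unless P = NP.

## 1 Introduction

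In many contests, one side must deploy its resources in full view of the other. A defender who stations units at several sites, for instance, can expect an attacker to inspect them before choosing targets. This is a sequential form of Borel's Colonel Blotto game [6]. The first allocation puts a price on each battlefield, and the second player faces a knapsack problem.

Thakoor, Kannan and Prasanna [19] formulate this *adversarial knapsack* game as a bilevel optimization problem. Their main theorem says that the 0-1 version is NP-hard, by a reduction from number partitioning. They also place the discrete decision problem in $\Sigma_2^P$. This leaves open whether the problem is hard for that class, and whether it has a pseudopolynomial algorithm.

Two features of the game stand in the way of stronger lower bounds. First, the leader has a single constraint. A reduction cannot fix any weight or prescribe a menu of choices, so all structure must come from the values and the two budgets. Second, the linear relaxation of the decision problem lies in coNP and is solvable in pseudopolynomial time [1]. Stronger hardness must therefore come from integrality.

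We obtain the following results for the 0-1 game with integer weights.

- With binary input, the decision problem is $\Sigma_2^P$-complete (Theorem 1). Writing $W^{\rm l}$ and $W^{\rm f}$ for the leader's and follower's budgets, this holds for every fixed rational value of $(W^{\rm f}+1)/W^{\rm l}$ in $(0,1)$.
- The problem is strongly NP-hard. It is NP-complete as soon as the values or either budget are in unary (Theorem 2).
- Unless P = NP, neither player's payoff has a fully polynomial-time approximation scheme, or FPTAS (Corollary 1).

## 2 Related work

The closest result is the hardness theorem of [19]. The leader's problem also appears as the search for a pure maximin strategy in discrete Colonel Blotto. Behnezhad et al. gave a 2-approximation [3] and then a PTAS [4] for the leader's guaranteed payoff. Corollary 1 shows that this PTAS cannot be made fully polynomial unless P = NP. The exponential-time completeness result of [4] concerns a generalization with arbitrary utilities. Recent PPAD-hardness results [5, 15] concern mixed equilibria of simultaneous games.

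The linear relaxation is known in cooperative game theory through the least core [8] and the cost of stability [1] of a weighted voting game. Item values play the role of voting weights, and the leader's weights play the role of payments. Bachrach et al. [1] prove that the cost-of-stability problem is coNP-complete, and polynomial for unary voting weights. Under the usual complexity assumptions, our theorems show that neither upper bound extends to integer payments.

Completeness for $\Sigma_2^P$ is known for several other bilevel knapsack problems [7, 14], and for broad classes of interdiction and pricing problems [10, 11]. In the Stackelberg subset sum game [13], the leader modifies the weights of its own items. These models have fixed item weights or a prescribed feasible family for a reduction to use. To our knowledge, neither of our hardness results was known for a leader who sets every weight.

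Our proofs borrow several standard ideas:

- Disjoint valuable sets force the leader to divide its budget, as in the partition reductions of [1, 8, 19].
- Satisfiability is encoded in the digits of a subset sum instance, which is then padded to a partition instance [12, 17].
- A single 0-1 vector is excluded by a canonical cut [2].
- Power sums give the folklore construction of integers with distinct three-term sums.

The new ingredients are the gadgets that force unrestricted integer weights to encode a truth assignment.

## 3 Adversarial Knapsack

We use the model of [19]. A game $\langle n,v,W^{\rm l},W^{\rm f}\rangle$ has a set $N$ of $n$ items with positive integer values $v_i$, and nonnegative integer budgets $W^{\rm l}$ and $W^{\rm f}$. For a vector $d$ and a set $S$ of its coordinates, we write $d(S)=\sum_{i\in S}d_i$.

The leader chooses $w\in\mathbb Z_{\ge0}^N$ with $w(N)\le W^{\rm l}$. The follower sees $w$ and selects $S\subseteq N$ with $w(S)\le W^{\rm f}$. The follower receives $v(S)$, and the leader keeps $v(N)-v(S)$. The *value-proportional* (VP) weights are $v_iW^{\rm l}/v(N)$, which need not be integers.

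## 4 0-1 Formulation

The leader's optimization problem is

$$
\mathrm{OPT}=\min_{\substack{w\in\mathbb Z_{\ge0}^N\\ w(N)\le W^{\rm l}}}\ \ \max_{\substack{S\subseteq N\\ w(S)\le W^{\rm f}}} v(S).
$$

The decision problem, which we call AK, asks whether $\mathrm{OPT}<T$ for a given positive integer target $T$. Equivalently, it asks for $w\in\mathbb Z_{\ge0}^N$ such that

$$
w(N)\le W^{\rm l},\qquad\text{and}\qquad v(S)\ge T\ \Rightarrow\ w(S)\ge W^{\rm f}+1\quad\text{for all }S\subseteq N. \tag{1}
$$

We call such weights *blocking*.

### Counter-example to lossless rounding

Let $W^{\rm l}=6$, $W^{\rm f}=2$ and $T=6$. For values $(3,3,6)$, the VP weights $(1.5,1.5,3)$ satisfy (1), and so does their rounding $(1,2,3)$. Here every blocking vector gives different weights to the two items of equal value, so we cannot assume in general that equal values receive equal integer weights.

For values $(3,3,3,3)$, the VP weights again satisfy (1). This time every pair of items must weigh exactly $3$, and no integer solution exists. We will show that telling these two situations apart is as hard as any problem in $\Sigma_2^P$.

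### Computational complexity for binary input

We begin with the upper bounds, the first of which is from [19].

**Proposition 1.** *AK is in $\Sigma_2^P$. It is in NP if the values, or at least one of the budgets, are in unary.*

*Proof.* A feasible $w$ has polynomial length, and (1) is a polynomial-time condition quantified over all $S$. Given $w$, the standard knapsack dynamic programs compute the follower's payoff in time polynomial in the input length and either $v(N)$ or $\min\{W^{\rm l},W^{\rm f}\}$. This gives the second claim. ∎

For hardness, we reduce from deciding the truth of

$$
\Phi=\exists x\in\{0,1\}^m\ \forall y\ \neg\varphi(x,y),
$$

where $\varphi$ is a 3-CNF formula. This problem is $\Sigma_2^P$-complete [18, 20]. By adding unused variables, we assume $m\ge3$.

For a vector $d$ on $N$, define the *excess* of $S$ as $\Delta_d(S)=d(S)-d(N)/2$. Complementing $S$ negates its excess. A *half set* is a set with $\Delta_v(S)=0$, and $v$ is *balanced* if it has a half set. A vector $w\in\mathbb Z_{\ge0}^N$ is *compatible* with $v$ if

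$$
\Delta_v(S)\ge0\ \Rightarrow\ \Delta_w(S)\ge0\qquad\text{for all }S\subseteq N.
$$

By complementation, a compatible $w$ has $\Delta_w(S)=0$ on every half set.

The reduction has two parts. Lemma 1 encodes $\Phi$ on the assumption that one special item has weight $1$. Lemma 2 lets us enforce that assumption through the budget.

#### Encoding the formula

**Lemma 1.** *From $\Phi$ one can compute in polynomial time a balanced value vector $v$, with $v(N)=4s_0$ for an integer $s_0\ge2$, and an item $t$ with $v_t=2<v_i$ for all $i\ne t$, such that:*

*(a) If $\Phi$ is true, some compatible $w$ has $w_t=1$, $w(N)=2s_0$ and $|w_i-v_i/2|\le1/2$ for all $i$.*

*(b) If some compatible $w$ has $w_t=1$, then $\Phi$ is true.*

*Proof.* **Step 1: a system of inequalities.** Let $L$ be the set of the $2m$ literals over $x$, and write $\bar u$ for the negation of $u\in L$. Call $\alpha\in\{0,1\}^m$ *bad* if $\varphi(\alpha,y)$ is satisfiable. Let $F(\alpha)$ be the set of the $m$ literals that are false under $\alpha$. Define $\mathcal C$ to be the family consisting of the empty set, all singletons $\{u\}$, all pairs $\{u,\bar u\}$, and the sets $F(\alpha)$ for bad $\alpha$.

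If $\xi\in\{0,1\}^L$ indicates the true literals of an assignment, then $\xi(F(\alpha))=0$ exactly when that assignment is $\alpha$. Hence $\Phi$ is true if and only if some $\xi\in\mathbb Z^L$ satisfies

$$
\xi_u\ge0,\quad \xi_u+\xi_{\bar u}=1\quad(u\in L),\qquad\quad \xi(X)\ge1\quad(X\in\mathcal C,\ |X|\ge3). \tag{2}
$$

Membership in $\mathcal C$ has certificates that can be checked in polynomial time. The Cook–Levin construction therefore gives, in polynomial time, a CNF formula $\psi$ with variables $\chi_u$ ($u\in L$) and auxiliary variables, with the following property. A set $X\subseteq L$ is in $\mathcal C$ if and only if its indicator vector $\chi$ extends to a satisfying assignment of $\psi$. We may assume that each clause has at most three literals, on distinct variables.

**Step 2: items and codes.** Each item $i$ receives an integer *code* $c_i$. We use base $6m+1$, with one digit for each variable of $\psi$, one for each clause, and one *mode* digit. For a variable $r$ and $\epsilon\in\{0,1\}$, let $A(r,\epsilon)$ have a $1$ in the digit of $r$ and in the digit of each clause satisfied by $r=\epsilon$. Its other digits are $0$. We create these items:

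| Items | Code |
|---|---|
| $p_{u,\epsilon}$, for $u\in L$ and $\epsilon\in\{0,1\}$ | $A(\chi_u,\epsilon)$ |
| $q_{u,\epsilon}$, for $u\in L$ and $\epsilon\in\{0,1\}$ | $A(\chi_u,\epsilon)$, plus $1$ in the mode digit |
| one item for each auxiliary $r$ and each $\epsilon$ | $A(r,\epsilon)$ |
| two slack items for each clause | $1$ in the digit of that clause |
| a switch $\sigma$ | $2m$ in the mode digit |

Over all these items, a variable digit sums to at most $4$, a clause digit to at most $8$, and the mode digit to $6m$. Thus no carries occur.

Let $K$ have $1$ in every variable digit, $3$ in every clause digit, and $2m$ in the mode digit. A set of these items has total code $K$ if and only if all of the following hold:

- It contains exactly one item for each variable, and the resulting assignment satisfies $\psi$.
- Its slack items bring every clause digit to $3$.
- Either it contains $\sigma$ and uses a $p$-item for every $\chi_u$, or it omits $\sigma$ and uses a $q$-item for every $\chi_u$.

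Let $H$ be the total code of the items so far. Since $\psi$ is satisfiable, $K\le H$. Add three items $e,e',t$ with codes $2H-K$, $H+K$ and $0$. This completes $N$, and $c(N)=4H$.

**Step 3: values.** For $\xi\in[0,1]^L$ with $\xi_u+\xi_{\bar u}=1$ for all $u$, let $\ell^\xi$ equal $\xi_u$ on $q_{u,1}$, $1$ on $t$, $m-1$ on $e$, and $0$ elsewhere. Then $\ell^\xi(N)=2m$. Put

$$
w^\xi=(m+1)c+\ell^\xi,\qquad s_0=2(m+1)H+m,\qquad v=2w^{(1/2,\dots,1/2)}.
$$

The vector $v$ is integral, $w^\xi(N)=2s_0$, and $v(N)=4s_0$. Also $v_t=2$, while every other item has a positive code and hence value at least $2(m+1)$.

For every set $S$,

$$
\Delta_{w^\xi}(S)=(m+1)\bigl(c(S)-2H\bigr)+\bigl(\ell^\xi(S)-m\bigr).
$$

The last term has absolute value at most $m$. So if $c(S)\ne2H$, then $\Delta_{w^\xi}(S)$ and $\Delta_v(S)$ are nonzero and have the same sign.

If $c(S)=2H$, then $S$ contains exactly one of $e,e'$. Indeed, these two have total code $3H$, and all the others have total code $H$. Call $S$ *critical* if $c(S)=2H$ and $e\in S$. The remaining sets of code $2H$ are the complements of the critical sets.

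For critical $S$, the set $S\setminus\{e,t\}$ has code $K$. Therefore $X(S)=\{u:q_{u,1}\in S\}$ belongs to $\mathcal C$, and it is empty when $\sigma\in S$. Let $\theta=0$ if $t\in S$ and $\theta=1$ otherwise. Then

$$
\Delta_{w^\xi}(S)=\xi(X(S))-\theta,\qquad \Delta_v(S)=|X(S)|-2\theta. \tag{3}
$$

For each $X\in\mathcal C$, fix a satisfying assignment of $\psi$ that extends the indicator vector of $X$. Let $P_X$ be a critical set that represents this assignment and contains $\sigma$ and $t$. Obtain the critical set $Q_X$ from $P_X$ by deleting $\sigma$ and replacing each $p_{u,\epsilon}$ with $q_{u,\epsilon}$. By (3),

$$
\Delta_v(P_X)=0,\qquad \Delta_v(Q_X)=|X|,\qquad \Delta_v(Q_X\setminus\{t\})=|X|-2. \tag{4}
$$

In particular, $v$ is balanced.

**Step 4: proof of (a).** Let $\xi$ be an integer solution of (2), and take $w=w^\xi$. All the claims except compatibility follow from the definition. For a critical set $S$, (2) and (3) give:

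| $\theta$ | size of $X(S)$ | $\Delta_v(S)$ | $\Delta_w(S)$ |
|---|---|---|---|
| $0$ | $0$ | $=0$ | $=0$ |
| $0$ | $\ge1$ | $>0$ | $\ge0$ |
| $1$ | $\le1$ | $<0$ | $\le0$ |
| $1$ | $2$ | $=0$ | $=0$ |
| $1$ | $\ge3$ | $>0$ | $\ge0$ |

In every row, the compatibility condition holds for both $S$ and its complement. Step 3 covers all other sets.

**Step 5: proof of (b).** Let $w$ be any compatible vector with $w_t=1$. It need not have the form $w^\xi$. Define the integers

$$
\xi_u=(w_{q_{u,1}}-w_{p_{u,1}})-(w_{q_{u,0}}-w_{p_{u,0}}),\qquad
\tau=\sum_{u\in L}(w_{q_{u,0}}-w_{p_{u,0}})-w_\sigma .
$$

For $X\in\mathcal C$, the set $P_X$ is a half set, so $\Delta_w(P_X)=0$. The weights of the items common to $P_X$ and $Q_X$ cancel, and we get

$$
\Delta_w(Q_X)=w(Q_X)-w(P_X)=\tau+\xi(X).
$$

Now apply compatibility to the sets in (4).

- The set $Q_\emptyset$ is a half set, so $\tau=0$.
- We have $\Delta_v(Q_{\{u\}})>0$, so $\xi_u\ge0$.
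- The set $Q_{\{u,\bar u\}}\setminus\{t\}$ is a half set, so $\xi_u+\xi_{\bar u}=w_t=1$.
- For $|X|\ge3$ we have $\Delta_v(Q_X\setminus\{t\})>0$, so $\xi(X)\ge w_t=1$.

Thus $\xi$ satisfies (2), and $\Phi$ is true. ∎

#### Fixing a weight through the budget

The next lemma adds two items that double the total weight. Optionally, they also subtract $2w_t$ from it.

**Lemma 2.** *Let $v$ be balanced, and let $t$ be the unique item of least value, with $v_t<v(N)/2$. Let $D$ be $\emptyset$ or $\{t\}$. Extend $v$ to $v'$ on $N'=N\cup\{g,g'\}$ by giving both new items the value $v(N)/2-v(D)$. Then $v'$ is balanced, and:*

*(a) If $w'$ is compatible with $v'$, then its restriction $w$ to $N$ is compatible with $v$, and*

$$
w'_g=w'_{g'}=w(N)/2-w(D). \tag{5}
$$

*(b) If $w$ is compatible with $v$ and $w_t\le w_i$ for all $i\in N$, then its extension $w'$ by (5) is compatible with $v'$.*

*In both cases, $w'(N')/2=w(N)-w(D)$.*

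*Proof.* We have $v'(N')/2=v(N)-v(D)$. Let $S_0$ be a half set of $v$. Then $S_0\cup\{g\}$, $S_0\cup\{g'\}$ and $D\cup\{g,g'\}$ are half sets of $v'$.

(a) The first two half sets give $w'_g=w'_{g'}$. The third weighs as much as its complement $N\setminus D$, which gives (5). For $S\subseteq N$,

$$
\Delta_{v'}(S\cup\{g\})=\Delta_v(S),\qquad \Delta_{w'}(S\cup\{g\})=\Delta_w(S). \tag{6}
$$

Hence $w$ is compatible with $v$.

(b) Both $S_0$ and its complement weigh $w(N)/2$, and one of them contains $t$. So (5) defines a nonnegative integer. Consider a subset of $N'$ of value at least $v(N)-v(D)$, and let $S$ be its part in $N$. We must show that the subset weighs at least $w(N)-w(D)$.

- If it contains exactly one new item, this follows from (6).
- If it contains both, then $v(S)\ge v(D)$. Thus $D$ is empty or $S$ is nonempty. Either way $w(S)\ge w(D)$, as required.
- If it contains neither, then $v(N\setminus S)\le v(D)$. Thus $N\setminus S\subseteq D$, and $w(S)\ge w(N)-w(D)$.

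The final identity follows from (5). ∎

**Theorem 1.** *AK with binary input is $\Sigma_2^P$-complete. For every fixed rational $\rho\in(0,1)$, it remains so on instances with*

$$
\frac{W^{\rm f}+1}{W^{\rm l}}=\rho,\qquad v(N)=2W^{\rm l},\qquad T=2(W^{\rm f}+1).
$$

*Proof.* Proposition 1 gives membership. We first prove hardness for $\rho=1/2$.

Start with the items of Lemma 1, and call this set $N_0$. Let $J$ be the least integer with $2^J>s_0$. Apply Lemma 2 a total of $J$ times, with $D=\emptyset$ in the first $J-1$ applications and $D=\{t\}$ in the last. Each application with $D=\emptyset$ preserves the hypotheses on $v$ and $t$. Since $J=O(\log s_0)$, the construction takes polynomial time.

Put $B=2^Js_0-1$. Half the total value of the final item set $N$ is $2^J\cdot2s_0-2=2B$. Set

$$
W^{\rm l}=2B,\qquad W^{\rm f}=B-1,\qquad T=2B.
$$

A blocking vector must put at least $B$ on a half set and at least $B$ on its complement. Hence $w$ is blocking if and only if it is compatible and $w(N)=2B$.

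Suppose $\Phi$ is true. The vector from Lemma 1(a) has positive weights and $w_t=1$. Extend it repeatedly by Lemma 2(b). The added weights are positive, so $t$ remains an item of least weight. The result is compatible, and half its total is $2^Js_0-1=B$. It is therefore blocking.

Conversely, suppose $w$ is blocking. By Lemma 2(a), its restriction to $N_0$ is compatible. Let $s=w(N_0)/2$. This is the weight of a half set of $N_0$ containing $t$, so $s$ is an integer and $0\le w_t\le s$. Lemma 2 also gives $2^Js-w_t=B$, that is,

$$
2^J(s-s_0)=w_t-1. \tag{7}
$$

If $s<s_0$, the left side of (7) is at most $-2$, while the right side is at least $-1$. If $s=s_0+\delta$ with $\delta\ge1$, the left side is at least $(s_0+1)\delta\ge s$, while the right side is less than $s$. So $s=s_0$ and $w_t=1$. By Lemma 1(b), $\Phi$ is true.

Now let $\rho=a/b$ with integers $0<a<b$. Add $b-2$ new items of value $2B$ to $N$. Use leader budget $bB$, follower budget $aB-1$ and target $2aB$. The three stated identities hold, and we show that the answer is unchanged.

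The enlarged instance splits into $b$ parts of value $2B$: a half set of $N$, its complement in $N$, and the individual new items. Under blocking weights, any $a$ parts weigh at least $aB$ together. The average over all choices of $a$ parts is at most $(a/b)\,bB=aB$, so every choice weighs exactly $aB$. Exchanging one part for another shows that all parts weigh $B$. In particular, $w(N)=2B$. If $S\subseteq N$ has $v(S)\ge2B$, then $S$ together with $a-1$ new items reaches the target, so $w(S)\ge B$. The restriction to $N$ is therefore blocking for the original instance.

Conversely, extend a blocking vector on $N$ by giving each new item weight $B$. A set that reaches the target contains one of the following:

- at least $a$ new items;
- $a-1$ new items and a subset of $N$ of value at least $2B$;
- $a-2$ new items and all of $N$.

In each case it weighs at least $aB$. ∎

On these instances the VP weights are $v_i/2$, and they always satisfy (1). The hardness thus comes entirely from integrality. Moreover, unless the polynomial hierarchy collapses, no polynomial-time algorithm solves the discrete problem even with a mixed-integer linear programming (MILP) solver as an oracle. Under that assumption, the MILP heuristic of [19] cannot be replaced by an exact MILP for integer weights that is constructible in polynomial time.

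## 5 Unary Formulation

The numbers in Theorem 1 are exponentially large, which Proposition 1 shows to be necessary unless $\mathrm{NP}=\Sigma_2^P$. We now show that small numbers still leave the problem NP-hard. In place of two complementary half sets, we use many disjoint sets of five or six items.

**Theorem 2.** *AK is strongly NP-hard. It is NP-complete whenever the values or at least one budget are in unary, including when all numbers are.*

*Proof.* Proposition 1 gives membership. We reduce from positive 1-in-3 SAT, which is NP-complete [16; 9, problem LO4]. An instance has variables $1,\dots,m$ and clauses that are three-element sets of variables. It asks for $\xi\in\{0,1\}^m$ with $\xi(C)=1$ for every clause $C$. We assume that each variable occurs in some clause.

**Construction.** Let $R=4m^2$ and

$$
h_u=12\,(u+Ru^2+R^2u^3),\qquad u=1,\dots,m.
$$

A sum $h_a+h_b+h_c$, with repetitions allowed, determines the multiset $\{a,b,c\}$. Indeed, $a+b+c$ and $a^2+b^2+c^2$ are both less than $R$, so the sum determines the first three power sums. Newton's identities then determine the multiset.

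Let $G=2^J$ be the least power of two with $G\ge3h_m$. Put $E=6G$ and $B=5E=30G$. Each item has an integer *offset* $o\in[-G,G]$. An *ordinary* item has value $3(E+o)$, and a *starred* item has value $3(E+o)+1$. The instance consists of two disjoint copies of each of the following blocks, listed by offsets.

| Type | Offsets | Range |
|---|---|---|
| 1 | $0,\ 0,\ 0,\ 0,\ 0$ | |
| 2 | $-2^j,\ 2^j,\ 0,\ 0,\ 0$ | $0\le j\le J$ |
| 3 | $-2^j,\ -2^j,\ 2^{j+1},\ 0,\ 0$ | $0\le j<J$ |
| 4 | $-G,\ -G,\ -G,\ -G,\ -G,\ -G$ | |
| 5 | $h_a,\ h_b,\ h_c,\ -h(C),\ 0$ | each clause $C=\{a,b,c\}$ |
| 6 | $h_a^*,\ h_b^*,\ h_c^*,\ -h(C),\ -1$ | each clause $C=\{a,b,c\}$ |

Every block has value $3B$. With $k$ the total number of blocks, set

$$
W^{\rm l}=kB,\qquad W^{\rm f}=B-1,\qquad T=3B.
$$

Since $G=O(m^7)$, all numbers are polynomially bounded.

**From weights to an assignment.** Let $w$ be blocking. Every block weighs at least $B$, so by the budget every block weighs exactly $B$.

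Suppose items $i,i'$ lie in different blocks and $v_{i'}\ge v_i$. Replacing $i$ by $i'$ in the block of $i$ gives a set of value at least $T$, so $w_{i'}\ge w_i$. In particular, items of equal value in different blocks have equal weight. The same holds within a block, by comparison with its second copy.

We may therefore write $E+f(o)$ for the weight of an ordinary item with offset $o$. A starred item with offset $h_u$ weighs $E+f(h_u)+\xi_u$, for an integer $\xi_u\ge0$ that depends only on $u$.

Type 1 gives $f(0)=0$. Types 2 and 3 then give $f(-2^{j+1})=2f(-2^j)$ for $0\le j<J$. Type 4 gives $f(-G)=-G$. Hence $f(-1)=-1$. Comparing types 5 and 6 now yields

$$
\xi_a+\xi_b+\xi_c=f(0)-f(-1)=1
$$

for every clause $\{a,b,c\}$. So $\xi$ is a 0-1 solution.

**From an assignment to weights.** Let $\xi$ be a solution. Give an ordinary item with offset $o$ the weight $E+o$, and a starred item with offset $h_u$ the weight $E+h_u+\xi_u$. Every block weighs $B$, so the budget is met.

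Let $v(S)\ge3B$. Write $\beta$ for the sum of $E+o$ over the items of $S$, and $\lambda$ for the number of starred items in $S$. Then $v(S)=3\beta+\lambda$ and $w(S)\ge\beta$. If $\beta\ge B$ we are done, so assume $\beta<B$.

Each term of $\beta$ is at least $5G$, so $|S|\le5$. From $3(B-\beta)\le\lambda\le5$ we get $\beta=B-1$ and $\lambda\ge3$. Each term is also at most $7G$, and $28G<B-1$, so $|S|=5$. The offsets in $S$ therefore sum to $-1$.

Choose three starred items of $S$, and let $P=h_a+h_b+h_c$ be the sum of their offsets. This is a positive multiple of $12$. Exactly one of the other two offsets is odd, and the only odd offsets in the instance are $\pm1$. The last offset is thus $-P$ or $-(P+2)$.

The absolute value of a negative offset is either a power of two or $h(C)$ for a clause $C$. The number $P+2$ is neither, since it exceeds $2$ and is congruent to $2$ modulo $4$. The number $P$ is not a power of two, since it is divisible by $3$. Hence $P=h(C)$ for some clause $C$, and so $\{a,b,c\}=C$. We conclude that

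$$
w(S)\ge\beta+\xi(C)=B.
$$

Thus $w$ is blocking. ∎

**Corollary 1.** *Unless P = NP, the 0-1 game with integer weights has no FPTAS for minimizing the follower's payoff, and none for maximizing the leader's payoff. This holds even for unary input.*

*Proof.* Both payoffs are integers between $0$ and $v(N)$. A scheme run with relative error $1/(v(N)+1)$ therefore returns optimal weights. On the instances of Theorem 2 this takes polynomial time, as does evaluating those weights by dynamic programming. ∎

### Restricted allocations

In both reductions, a yes-instance has blocking weights that are positive and round each VP weight up or down. (The VP weights are $v_i/2$ in Theorem 1 and $v_i/3$ in Theorem 2.) A no-instance has no blocking weights at all. Both theorems therefore remain true if the leader must use positive weights, or may only round the VP weights.

## 6 Conclusions

We have determined the complexity of the 0-1 adversarial knapsack decision problem with integer weights. It is $\Sigma_2^P$-complete for binary input, matching the upper bound of [19], and NP-complete once the values or a budget are in unary. The latter result excludes an FPTAS unless P = NP. In both constructions the VP weights solve the linear relaxation, and the difficulty lies in rounding them.

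Our strong NP-hardness proof uses a ratio $W^{\rm f}/W^{\rm l}$ that tends to zero, and it does not settle the unary problem at a fixed ratio. We also leave open the complexity of the fractional-payoff model of [19] with integer weights.
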